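\documentclass[reqno,11pt]{amsart}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title[A lower bound for continuous data assimilation]{A lower bound for continuous data assimilation\\ of 2D stochastic Navier--Stokes equations in a disc}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the two-dimensional Navier--Stokes equations with viscosity $\nu$, no deterministic force, and additive noise of intensity $K$. Bessaih, Ferrario, Landoulsi and Zanella proved that the nudging algorithm with parameter $\mu$ and resolution $h$ converges exponentially when $2K/\nu^2<\mu\le\nu/(c_0h^2)$. We show that the lower threshold is optimal up to one logarithm.

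In the unit disc with no-slip conditions, and for every large $K/\nu^3$, we construct a rotationally symmetric noise of intensity $K$ with the following property. If $\mu\le\nu/(c_0h^2)$ and $\mu\le\mu_*:=cK/(\nu^2\log(K/\nu^3))$, then the error equation has a positive Lyapunov exponent, and exponential convergence fails both pathwise and in mean square. This holds for every $L^2$-contractive interpolant that commutes with rotations. For an arbitrary interpolant with $\nu/(c_0h^2)\ll\mu_*$, it holds for all but a small fraction of the admissible values of $\mu$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A fluid model can only be started from an approximate state, and in an unstable regime the initial error grows. Continuous data assimilation counters this growth by feeding coarse observations into the model while it runs. Suppose that the true state solves $u'=F(u)$ and that only an interpolant $R_hu$, of resolution $h$, is observed. The nudging algorithm of Azouani, Olson and Titi \cite{AOT} then solves
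\[
U'=F(U)-\mu R_h(U-u).
\]
The convergence proof requires $\mu$ to exceed a threshold, and also requires $\mu\le\nu/(c_0h^2)$. The threshold therefore dictates how fine the observations must be.

The algorithm has been studied with noisy observations \cite{BOT,BDHPZ} and with noisy dynamics \cite{BFLZ,Ki1,Ki2}. Our starting point is the work of Bessaih, Ferrario, Landoulsi and Zanella \cite{BFLZ}. In its additive case without deterministic force, the true velocity solves
\[
{\rm d}u+[-\nu\Delta u+(u\cdot\nabla)u+\nabla p]\dd t=G\dd W,\qquad \operatorname{div}u=0,\qquad u|_{\partial D}=0,
\]
and the nudged model is driven by the same Wiener process. With $K=\|G\|_{L_{HS}}^2$, they prove exponential convergence, pathwise and in mean square, when
\begin{equation}\label{cond}
\frac{2K}{\nu^2}<\mu\le\frac{\nu}{c_0h^2}.
\end{equation}
The ratio $K/\nu^3$ is familiar from the ergodic theory of these equations \cite{Mat,EMS}.

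One might expect \eqref{cond} to be wasteful. It requires $h^{-2}\gtrsim K/\nu^3$, whereas Kolmogorov's dissipation length suggests $h^{-2}\sim(K/\nu^3)^{1/2}$. Moreover, a white-in-time force has no mean part that could sustain an unstable steady flow. To show that a large $\mu$ is needed, one must prove that noise alone produces a large positive Lyapunov exponent.

Positive exponents caused by noise are known for finite-dimensional models \cite{CZH,BBPS,BP}. For the full equations on the torus, Hairer, Punshon-Smith, Rosati and Yi \cite{HPRY} proved that the top exponent is finite, and a Furstenberg--Khasminskii formula is proved in \cite{PR}. The closest result known to us is the recent preprint \cite{NU}. It proves non-uniqueness of invariant measures for degenerate Fourier forcing at small viscosity, and bounds a transverse exponent from below. However, around a Gaussian flow carried by a fixed finite set of modes, the exponent is at most $\EE\|\nabla u\|_\infty\lesssim\nu(K/\nu^3)^{1/2}$. This is the Kolmogorov order, far below the threshold $2\nu(K/\nu^3)$ in \eqref{cond}.

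\subsection{Summary of contributions, challenges and main results}
Let $D$ be the unit disc and let $K/\nu^3$ be large. We construct one noise of intensity $K$, and we put
\begin{equation}\label{mustar}
\mu_*=\frac{c_*K}{\nu^2\log(K/\nu^3)},
\end{equation}
where $c_*>0$ is an absolute constant. The true flow is a stationary Gaussian solution. As in \cite{BFLZ}, we always assume $\mu\le\nu/(c_0h^2)$. Our results are the following.
\begin{itemize}
\item[(i)] If $R_h$ is an $L^2$-contraction commuting with rotations, the linearized error equation has a Lyapunov exponent at least $\mu_*$ for every $0\le\mu\le\mu_*$ (Theorem \ref{main}). This covers Stokes spectral projections, and even the full observation $R_h=I$.
\item[(ii)] For an arbitrary interpolant, for instance volume elements, let $\bar\mu=\nu/(c_0h^2)\le\mu_*$. The exponent is then positive for all $\mu\in(0,\bar\mu]$ outside a set of relative measure $C(\bar\mu/\mu_*)^c$ (Theorem \ref{general}).
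\item[(iii)] When the exponent is positive, exponential convergence fails for almost every initial guess, both pathwise and in mean square. Moreover, the largest error over any ball of initial guesses around the true state does not tend to zero (Theorem \ref{nonlinear}).
\end{itemize}
Thus the threshold in \eqref{cond} cannot be lowered by more than a factor of order $\log(K/\nu^3)$. The same is true of the noise term in the threshold for bounded multiplicative noise \cite[Theorem 4.2(i)]{BFLZ}, which contains the additive case.

We do not remove the logarithm, and we do not treat other domains. For a fixed initial guess we do not exclude convergence at a subexponential rate. The instability is transverse to the invariant subspace that carries the true flow, so we make no claim about chaos under non-degenerate noise.

Almost all of our noise is concentrated on one small circular vortex, which is unstable for a fixed fraction of the time. The difficulty is that growth gained during these periods could be lost afterwards. The flow is Gaussian, hence unbounded, and we know of no cone of perturbations that is preserved at all times. We prove instead that the norm of the propagator is almost multiplicative in time, with a merely polynomial loss (Proposition \ref{glue}). The reason is that two small fluctuations of the flow, at different radii, couple any two perturbations of the same angular wave number through the pressure.

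The idea that noise prevents a perturbation from hiding in stable directions comes from \cite{HPRY}, although the estimate and its proof here are different. We also use Vishik's unstable vortex \cite{Vis,ABC}, the Dirichlet quotient method \cite{BT}, the operator Lyapunov equation \cite{DK}, and the subharmonicity of Lyapunov exponents \cite{Her,CS}.

\subsection{Plan of the paper}
Section \ref{sec:setting} fixes the setting, and Section \ref{sec:known} recalls two known results. Section \ref{sec:sym} treats symmetric interpolants and Section \ref{sec:gen} treats general ones. Section \ref{sec:nonlin} passes from the linearized equation to the nudging algorithm itself. The a priori estimates are in Appendix \ref{appA}, and the coupling of two perturbations is computed in Appendix \ref{appB}.

\section{Mathematical setting}\label{sec:setting}

\subsection{Notations}
We write $D_\ell$ for the disc of radius $\ell$ and $D=D_1$. Polar coordinates are $(r,\theta)$, and $x^\perp=(-x_2,x_1)$. Spaces are complexified when convenient. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the vortex fixed in Theorem \ref{vishik}. They may change from line to line, including when they appear as exponents.

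\subsection{Functional spaces and operators}
Let $H$ and $V$ be the closures of the solenoidal test fields in $L^2$ and $H^1$. Their norms are $\|v\|$ and $\|v\|_V=\|\nabla v\|$, and $\|\cdot\|$ also denotes operator norms. With $\Pi$ the Leray projector, we put
\[
A=-\Pi\Delta,\qquad B(u,v)=\Pi(u\cdot\nabla)v,\qquad L_v\rho=B(v,\rho)+B(\rho,v).
\]

\textbf{Circular fields.} A field $v=\Omega(r)x^\perp$ is called circular. Its vorticity $w$ satisfies
\[
w=2\Omega+r\Omega',\qquad \Omega(r)=r^{-2}\int_0^rw(s)s\dd s .
\]
Circular fields form a closed subspace $H_0\subset H$. This subspace is preserved by $A$, which acts on it as $-\Delta$, and $B(v,v)=0$ for circular $v$.

\textbf{One angular wave number.} Let $m\ge2$ be the integer of Theorem \ref{vishik}. On $D_\ell$, with $\ell\le\infty$, let $\cH_\ell$ be the subspace of $H$ formed by the fields $\rho=\nabla^\perp(\phi(r)e^{\ii m\theta})$. Extension by zero embeds $\cH_\ell$ in $\cH_\infty$. For circular $v$ and $\rho\in\cH_\ell$ with radial component $\rho_r$,
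\begin{equation}\label{Lv}
L_v\rho=\Pi\big(\ii m\Omega\rho+2\Omega\rho^\perp+r\Omega'\rho_re_\theta\big).
\end{equation}
Hence $\cH_\ell$ is invariant under $A$ and $L_v$, and $\|L_v\|\le C\sup|w|$ on $\cH_\ell$.

\subsection{Assumptions on the stochastic term}
Let $W$ be a two-sided cylindrical Wiener process on a Hilbert space $\mathcal U$, and let $G\in L_{HS}(\mathcal U,H)$. The true and the nudged equations are
\begin{align}
{\rm d}u+[\nu Au+B(u,u)]\dd t&=G\dd W,\label{NS}\\
{\rm d}U+[\nu AU+B(U,U)]\dd t&=G\dd W-\mu\Pi R_h(U-u)\dd t.\label{nudged}
\end{align}
In our examples $G$ takes values in $H_0$. Then
\begin{equation}\label{OU}
u(t)=\int_{-\infty}^te^{-\nu(t-s)A}G\dd W(s)
\end{equation}
is a stationary ergodic solution of \eqref{NS}. We take it as the true flow.

\subsection{Interpolant operators}
An \emph{interpolant} is a linear map $R_h:V\to[L^2(D)]^2$ such that
\begin{equation}\label{approx}
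\|v-R_hv\|_{L^2}^2\le c_0h^2\|v\|_{H^1}^2,\qquad v\in V.
\end{equation}
We call it \emph{symmetric} if $\Pi R_h$ extends to a contraction of $H$ that commutes with rotations. Examples are the identity, the spectral projection $\mathbf 1_{[0,h^{-2}]}(A)$, and the filter $(I+h^2A)^{-1}$.

The error $e=U-u$ solves
\begin{equation}\label{error}
e'+\nu Ae+L_ue+\mu\Pi R_he+B(e,e)=0 .
\end{equation}
Let $\mathcal M_\mu(t,s)$ be the propagator on $H$ of the linear part of \eqref{error}. By the subadditive ergodic theorem, its top Lyapunov exponent is
\[
\Lambda(\mu)=\lim_{t\to\infty}\frac1t\EE\log\|\mathcal M_\mu(t,0)\|=\lim_{t\to\infty}\frac1t\log\|\mathcal M_\mu(t,0)\|\quad\text{a.s.}
\]

\section{Known results: convergence and deterministic instability}\label{sec:known}

The result whose sharpness we study is the following case of \cite[Theorems 5.2 and 5.3]{BFLZ}.

\begin{theorem}\label{BFLZ}
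Let $K=\|G\|_{L_{HS}}^2$ and assume \eqref{approx} and \eqref{cond}. For all $u_0,U_0\in H$, the solutions of \eqref{NS} and \eqref{nudged} satisfy $\|U(t)-u(t)\|\to0$ exponentially fast, almost surely and in mean square.
\end{theorem}

We also need the compactly supported version of Vishik's vortex \cite{Vis}. It is given by Theorem 2.1, Proposition 2.2 and the proofs of Proposition 2.2 and Corollary 2.3 in \cite{ABC}.

\begin{theorem}\label{vishik}
There are a circular field $g\in C_c^\infty(\mathbb R^2)$, an integer $m\ge2$, a number $\lambda$ with $\RE\lambda>0$, and a nonzero compactly supported $\omega=\omega(r)e^{\ii m\theta}\in L^2(\mathbb R^2)$, such that
\[
\lambda\omega+g\cdot\nabla\omega+\rho\cdot\nabla\operatorname{curl}g=0,
\]
where $\rho$ is the Biot--Savart velocity of $\omega$.
\end{theorem}

Since $\rho=O(r^{-m-1})$ at infinity, we have $\rho\in\cH_\infty$ and $-L_g\rho=\lambda\rho$. We fix $g$ and $m$ from now on.

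\section{Data assimilation below the threshold: the symmetric case}\label{sec:sym}

\begin{theorem}\label{main}
There are absolute constants $c_*,\kappa_*>0$ with the following property. Let $D$ be the unit disc, $\nu>0$ and $K\ge\kappa_*\nu^3$, and define $\mu_*$ by \eqref{mustar}. There is a noise $G$ with values in $H_0$ and $\|G\|^2_{L_{HS}}=K$ such that, for every symmetric interpolant,
\[
\Lambda(\mu)\ge\mu_*\qquad\text{whenever}\qquad 0\le\mu\le\min\Big\{\mu_*,\frac{\nu}{c_0h^2}\Big\}.
\]
\end{theorem}

The proof has two parts. We first bound the loss incurred when two time intervals are joined. We then show that the mean growth on a single interval exceeds this loss.

\subsection{Scaling and choice of the noise}
If $u$ solves \eqref{NS} on $D_\ell$ with viscosity $1$, then $\nu\ell\,u(\nu\ell^2t,\ell x)$ solves it on $D$ with viscosity $\nu$. This change of variables multiplies $\|G\|_{L_{HS}}^2$ by $\nu^3\ell^2$, and multiplies $\mu$ and $\Lambda$ by $\nu\ell^2$. We therefore work on $D_\ell$, with $\ell$ large and viscosity $1$. Since $\|v\|_{H^1}^2\le2\|v\|_V^2$ on $D$, condition \eqref{approx} gives
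\begin{equation}\label{approx2}
\|(\Pi R_h-I)v\|^2\le\frac2{\mu_0}\|v\|_V^2 ,
\end{equation}
where $\mu_0$ is the rescaled value of $\nu/(c_0h^2)$.

We take $\mathcal U=\mathbb R\times H_0$ and
\begin{equation}\label{noise}
G=\sigma G_\ell,\qquad G_\ell(a,v)=ag+\ell^{-1}(I+A)^{-3}v .
\end{equation}
The amplitude $\sigma$ will be a large multiple of $\log\ell$. For now we only assume
\[
1\le\sigma\le\ell,\qquad 0\le\mu\le\min\{\sigma,\mu_0\}.
\]
Write $u=\sigma z$, so that $z$ does not depend on $\sigma$, and set
\[
\nn v=\|v\|_V+\|Av\|_V,\qquad Z=1+\sup_{0\le t\le1}\nn{z(t)} .
\]
By Lemma \ref{apriori}, every moment of $Z$ is bounded uniformly in $\ell$.

Let $R_h$ be symmetric. Then $\cB(t)=L_{u(t)}+\mu\Pi R_h$ preserves $\cH_\ell$. By \eqref{Lv} and Lemma \ref{apriori}, on this subspace
\begin{equation}\label{Bbound}
\|\cB(t)\|\le C_0\sigma\,(1+\nn{z(t)}),
\end{equation}
with an absolute constant $C_0\ge1$. Let $M(t,s)$ be the propagator of $\rho'+A\rho+\cB\rho=0$ on $\cH_\ell$. It is compact for $t>s$, and
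\[
\|M(t,s)\|\le\|\mathcal M_\mu(t,s)\|,\qquad \|M(t,s)\|\le\exp\int_s^t\|\cB\|.
\]

\subsection{Joining two time intervals}
For $t_0<t_1<t_2$ define
\[
\Delta(t_0,t_1,t_2)=\log\frac{\|M(t_2,t_1)\|\,\|M(t_1,t_0)\|}{\|M(t_2,t_0)\|}\ge0 .
\]

\begin{prop}\label{glue}
There is an absolute constant $C_1$ such that, for all large $\ell$,
\[
\big(\EE\,\Delta(t_0,t_1,t_2)^4\big)^{1/4}\le C_1\log N_0,\qquad N_0=\ell+(t_2-t_0)+\frac1{t_2-t_1}.
\]
\end{prop}

\begin{proof}
It suffices to prove that $\PP(\Delta>C\log N)\le C/N$ for every $N\ge N_0$. Fix such an $N$. We use two parameters $\varepsilon\ll\delta\le N^{-4}$, which will be negative powers of $N$ with absolute exponents.

\emph{Step 1: reduction to a short window.} Let $\mathcal E$ be the event that $\|\cB\|\le N^3$ on $[t_0,t_2]$. By \eqref{Bbound} and stationarity, $\PP(\mathcal E^c)\le C/N$. Put $t_1'=t_1+2\delta<t_2$.

Let $\rho$ be a unit top left singular vector of $M(t_1,t_0)$, and let $\psi$ be a unit top right singular vector of $M(t_2,t_1')$. We choose them as measurable functions of these two operators. They then depend only on the path of $u$ outside the window $(t_1,t_1')$. With
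\[
F=(M(t_1',t_1)\rho,\psi)
\]
we have $\|M(t_2,t_0)\|\ge|F|\,\|M(t_2,t_1')\|\,\|M(t_1,t_0)\|$. On $\mathcal E$ we also have $\|M(t_1',t_1)\|\le2$, so
\begin{equation}\label{DF}
\Delta\le\log(2/|F|)\quad\text{on }\mathcal E.
\end{equation}

\emph{Step 2: two fluctuations that couple $\rho$ and $\psi$.} On $\mathcal E$, Lemma \ref{singular} gives $\|\rho\|_V,\|\psi\|_V\le N^4$. Apply Lemma \ref{bracket} with $N^4$ in place of $N$. It provides a deterministic list of at most $N^C$ pairs $(g_1,g_2)$ and a number $\eta=N^{-C}$ such that some pair satisfies $|(L_{g_2}L_{g_1}\rho,\psi)|\ge\eta$. Add the pairs $(g_1,-g_2)$ to the list. Then, on $\mathcal E$, some pair satisfies
\begin{equation}\label{pair}
\big|\big((\tfrac12L_{g_1}^2+L_{g_2}L_{g_1}+\tfrac12L_{g_2}^2)\rho,\psi\big)\big|\ge\eta .
\end{equation}
Fix one pair, and let $\mathcal E'$ be the part of $\mathcal E$ on which \eqref{pair} holds for it. Take $\vartheta\in C_c^\infty(0,1)$ with $\vartheta\ge0$ and $\int\vartheta=1$, and set
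\[
X(t)=\frac\varepsilon\delta\Big[\vartheta\Big(\frac{t-t_1}\delta\Big)g_1+\vartheta\Big(\frac{t-t_1}\delta-1\Big)g_2\Big].
\]
This path is supported in the window. By \eqref{noise}, $X'+AX=Gk$ for a control $k$ with
\[
\|k\|_{L^2(\mathbb R;\mathcal U)}\le\ell\,\|(I+A)^3(X'+AX)\|_{L^2(\mathbb R;H)}\le\varepsilon\delta^{-2}N^C .
\]
We require the right side to be at most $1$. The component of the white noise along $k$ contributes to \eqref{OU} an independent Gaussian multiple of $X$, of variance $\|k\|^{-2}\ge1$. After enlarging the probability space we can thus write
\[
u=\tilde u+\xi X,\qquad \xi\sim N(0,1)\text{ independent of }\tilde u .
\]
The vectors $\rho$ and $\psi$ are functions of $\tilde u$.

\emph{Step 3: $F$ is nearly a quadratic polynomial in $\xi$.} Fix a path $\tilde u$ for which $\mathcal E'$ occurs for some $|\xi|\le\varepsilon^{-1/6}$. We require $\varepsilon^{5/6}\ll\delta$. The operator $\tilde\cB$ associated with $\tilde u$ then has norm at most $N^3+1$. Let $\tilde M$ be its propagator.

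Since $\int\|L_X\|\dd t\le2\varepsilon$, iterating Duhamel's formula gives
\[
F=F_0+F_1\xi+F_2\xi^2+O(\varepsilon^{5/2})\qquad\text{for }|\xi|\le\varepsilon^{-1/6}.
\]
The coefficients depend only on $\tilde u$, and
\[
F_2=\iint_{t_1<s<t<t_1'}\big(\tilde M(t_1',t)L_{X(t)}\tilde M(t,s)L_{X(s)}\tilde M(s,t_1)\rho,\psi\big)\dd s\dd t .
\]

We now replace the three propagators by the identity. In the window, $\|\tilde M(t,s)-e^{-(t-s)A}\|\le C\delta N^3$. The projector $\Pi$ is bounded on $H^1$, and $H\cap H^1\subset D(A^{1/8})$ by \cite{FM}. By scaling, the constants in both statements are polynomial in $\ell$. In view of \eqref{Lv}, the vectors $\rho$, $\psi$ and $L_{g_j}\rho$ therefore have norm at most $N^C$ in $D(A^{1/8})$. Hence the replacement changes $F_2$ by at most $\varepsilon^2N^C\delta^{1/8}$.

After the replacement, $F_2$ becomes $\varepsilon^2$ times the scalar product in \eqref{pair}. We choose $\delta$ so that $N^C\delta^{1/8}\le\eta/2$, and obtain $|F_2|\ge\varepsilon^2\eta/2$.

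\emph{Step 4: conclusion.} Let $\xi_1,\xi_2\in\mathbb C$ be the roots of the quadratic polynomial. If $|\xi|\le\varepsilon^{-1/6}$ and $|F|<\varepsilon^3$, then $|\xi-\xi_1|\,|\xi-\xi_2|\le C\varepsilon^{1/2}/\eta$. This confines $\xi$ to a set of length at most $C\varepsilon^{1/4}\eta^{-1/2}$. Integrating over $\tilde u$, we get
\[
\PP\big(\mathcal E'\cap\{|F|<\varepsilon^3\}\big)\le\varepsilon^{1/6}+C\varepsilon^{1/4}\eta^{-1/2}.
\]
Finally we take for $\varepsilon$ a negative power of $N$ so small that the requirements above hold and the sum of these bounds over the list is at most $1/N$. By \eqref{DF}, $\PP(\Delta>\log(2\varepsilon^{-3}))\le C/N$.
\end{proof}

\subsection{Growth on one time interval}
Let $\mathcal P$ be the space of real continuous functions on $[0,\infty)$ that vanish at infinity, with the supremum norm. For $w\in\mathcal P$, let $T_w=-L_v$ on $\cH_\infty$, where $v$ is the circular field with vorticity $w$. Put
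\[
\alpha(w)=\max\{\RE\lambda:\lambda\in\operatorname{spec}T_w\}.
\]
The map $w\mapsto T_w$ is linear and bounded. So $\alpha$ is positively homogeneous and upper semicontinuous.

The operator $T_w+T_w^*$ is compact. Indeed, the first two terms in \eqref{Lv} are skew-adjoint. In the variable $s=\log r$, the space $\cH_\infty$ is $H^1(\mathbb R)$ for $\phi$, and
\[
\|r\Omega'\rho_r\|^2=2\pi m^2\int|r\Omega'|^2|\phi|^2\dd s.
\]
The function $r\Omega'=w-2\Omega$ tends to zero as $s\to\pm\infty$, so the third term is compact.

Consequently, the spectrum of $T_w$ in $\{\RE\lambda>0\}$ consists of isolated eigenvalues of finite multiplicity. These persist under small perturbations. In particular, by Theorem \ref{vishik}, $\alpha$ is bounded below by a positive constant near $w_*=\operatorname{curl}g$.

We denote by $w(t)\in\mathcal P$ the vorticity of $z(t)$, extended to $r>\ell$ as in Lemma \ref{apriori}.

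\begin{lemma}\label{dich}
Let $w_0\in\mathcal P$ and $\gamma>0$, with $\gamma\ne\alpha(w_0)$. There is $\epsilon>0$, depending only on $w_0$ and $\gamma$, such that the following holds. Suppose that $\ell,\sigma\ge1/\epsilon$, that $\mu\le\epsilon\sigma$, and that $\|w(\cdot)-w_0\|_\infty\le\epsilon$ on $[s,t]$. Then
\[
\|M(t,s)\|\ge\epsilon\,e^{\gamma\sigma(t-s)}\quad\text{if }\gamma<\alpha(w_0),\qquad
\|M(t,s)\|\le\epsilon^{-1}e^{\gamma\sigma(t-s)}\quad\text{if }\gamma>\alpha(w_0).
\]
\end{lemma}

\begin{proof}
In the first case we may increase $\gamma$ slightly. So in both cases we can assume that $T=T_{w_0}-\gamma$ has no spectrum on the imaginary axis. Let $P_+$ and $P_-$ be its spectral projections for the right and left half-planes. The projection $P_+$ has finite rank. Define
\[
Q=2\gamma\int_{-\infty}^0(e^{tT}P_+)^*e^{tT}P_+\dd t-2\gamma\int_0^\infty(e^{tT}P_-)^*e^{tT}P_-\dd t .
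\]
Then $QT+T^*Q=2\gamma(P_+^*P_++P_-^*P_-)\ge\gamma I$.

Since $T_{w_0}+T_{w_0}^*$ is compact, $(e^{tT})^*e^{tT}-e^{-2\gamma t}I$ is compact. Hence $Q+I$ is compact. If $\gamma<\alpha(w_0)$, then $Q$ is positive on the nonzero range of $P_+$. If $\gamma>\alpha(w_0)$, then $P_+=0$ and $Q$ is uniformly negative definite.

After a perturbation small in norm, we may assume that $Q=P-I$, where $P$ is self-adjoint, of finite rank, and has range in $C_c^\infty$. We keep $QT+T^*Q\ge\frac\gamma2I$. In the first case we keep a vector $\rho_0\in C_c^\infty\cap\cH_\infty$ with $(Q\rho_0,\rho_0)>0$, and in the second case we keep negative definiteness.

For large $\ell$, the operator $Q$ preserves $\cH_\ell$. Let $\rho$ be a solution in $\cH_\ell$ and put $q=(Q\rho,\rho)$. With $C$ depending on $w_0$ and $\gamma$,
\begin{align*}
q'&=2\|\rho\|_V^2-2\RE(\rho,AP\rho)+2\sigma\RE(T_{w(t)}\rho,Q\rho)-2\mu\RE(\Pi R_h\rho,Q\rho)\\
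&\ge2\gamma\sigma q+\big(\tfrac12\gamma\sigma-C-C\epsilon\sigma\big)\|\rho\|^2 .
\end{align*}
For small $\epsilon$ this gives $q(t)\ge e^{2\gamma\sigma(t-s)}q(s)$. In the first case, take $\rho(s)=\rho_0$. In the second case, use that $-q$ is comparable to $\|\rho\|^2$.
\end{proof}

\begin{prop}\label{block}
There are absolute constants $b\ge1$ and $\tau,c_1\in(0,1)$ such that, for all large $\ell$, with $\sigma=b\tau^{-1}\log\ell$ and $\mu\le\min\{c_1\sigma,\mu_0\}$,
\[
\EE\log\|M(\tau,0)\|\ge(2C_1+1)\log\ell .
\]
\end{prop}

\begin{proof}
We choose $b$ first and then $\tau$ and $c_1$. Throughout, $c_1\le1/(4b)$, and $\ell$ is so large that $\sigma\le\ell$. In particular $1/\tau\le\ell$.

\emph{Step 1: instability has positive probability.} Let $a$ be the increment over $[-s,0]$ of the Brownian motion that multiplies $g$ in \eqref{noise}. Then
\[
z(0)=a\,g_s+z^\perp,\qquad g_s=\frac1s\int_0^se^{-tA}g\dd t,
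\]
with $z^\perp$ independent of $a$. Uniformly in $\ell$, we have $\nn{g_s-g}\le Cs$ and $\EE\nn{z^\perp}\le C$ for $s\le1$.

Fix a small $s$ and then a large $a_0$. On the event $\{a\ge a_0,\ \nn{z^\perp}\le2C\}$, the profile $w(0)/a$ is close to $w_*$, and so $\alpha(w(0))>3$ by homogeneity. Hence there is an absolute $p>0$ such that
\[
\PP\big(\alpha(w(0))>3\big)\ge p .
\]
We set $b=2(2C_1+3)/p$.

\emph{Step 2: a perturbation that hardly feels the vortex.} We claim that, for $[s,t]\subset[0,\tau]$,
\begin{equation}\label{store}
\sup_{s\le s'\le t}\|M(t,s')\|\le\ell^{1/3}\ \text{ and }\ \sigma Z(t-s)\le\ell^{1/6}
\quad\Longrightarrow\quad\|M(t,s)\|\ge\ell^{-1}.
\end{equation}
Fix a unit vector $f\in\cH_1\cap C_c^\infty$, and let $f_\ell(x)=\ell^{-1}f(x/\ell)$. Then $\|f_\ell\|=1$, while $\|f_\ell\|_\infty$, $\|f_\ell\|_V$ and $\|Af_\ell\|$ are at most $C/\ell$. By \eqref{Lv}, $\|L_uf_\ell\|\le C\|u\|_V\|f_\ell\|_\infty$. Together with \eqref{approx2}, this gives
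\[
\|(A+\cB-\mu)f_\ell\|\le C\sigma Z/\ell\quad\text{on }[0,1].
\]
Under the hypotheses of \eqref{store}, Duhamel's formula yields
\[
\|M(t,s)f_\ell-e^{-\mu(t-s)}f_\ell\|\le C\ell^{-1/2}.
\]
Since $e^{-\mu\tau}\ge\ell^{-1/4}$, the claim follows.

\emph{Step 3: a bound valid for all paths.} Let $J=\lceil3C_0bZ\rceil$, and divide $[0,\tau]$ into $J$ equal parts. By \eqref{Bbound}, both hypotheses of \eqref{store} hold on each part. On the event $\{J=j\}$ we thus have
\[
\log\|M(\tau,0)\|\ge-j\log\ell-\sum_{k=2}^j\Delta\Big(0,\frac{(k-1)\tau}j,\frac{k\tau}j\Big).
\]
Write $\log^-$ for the negative part of the logarithm. By H\"older's inequality, Proposition \ref{glue} and the moment bounds for $Z$,
\begin{equation}\label{crude}
\Big(\EE\big[(\log^-\|M(\tau,0)\|)^2\big]\Big)^{1/2}\le C\sum_{j\ge1}\PP(J=j)^{1/4}\,j\log(\ell j)\le C_2\log\ell .
\end{equation}
The constant $C_2$ depends on $b$, but not on $\tau$ or $c_1$.

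\emph{Step 4: typical paths.} Put $\eta=\min\{p/2,C_2^{-2}\}$, and choose $Z_0$ with $\PP(Z>Z_0)\le\eta/2$. By Lemma \ref{apriori}, on $\{Z\le Z_0\}$ the profile $w(0)$ lies in a compact set $\mathcal K\subset\mathcal P$ that does not depend on $\ell$.

For each $w_0\in\mathcal K$, apply Lemma \ref{dich} with $\gamma=\alpha(w_0)/2$ if $\alpha(w_0)>0$, and with $\gamma=1/(4b)$ otherwise. Decrease the resulting $\epsilon(w_0)$ so that $\alpha\le\alpha(w_0)+1$ on the ball of radius $\epsilon(w_0)$ around $w_0$. Cover $\mathcal K$ by finitely many of the balls of radius $\epsilon(w_0)/2$, and let $\epsilon_0<1$ be a positive lower bound for the corresponding numbers $\epsilon(w_0)$.

Set $c_1=\min\{\epsilon_0,1/(4b)\}$. Using Lemma \ref{apriori}, choose $\tau$ so small that the event
\[
\mathcal G=\Big\{Z\le Z_0,\ \sup_{0\le t\le\tau}\|w(t)-w(0)\|_\infty\le\epsilon_0/2\Big\}
\]
has probability at least $1-\eta$. On $\mathcal G$, Lemma \ref{dich} applies throughout $[0,\tau]$ with one of the centres $w_0$. Recall that $e^{\sigma\tau}=\ell^b$. For large $\ell$ we obtain the following.
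\begin{itemize}
\item If $\alpha(w_0)\le0$, all propagators in $[0,\tau]$ have norm at most $\epsilon_0^{-1}\ell^{1/4}$. Then \eqref{store} gives $\|M(\tau,0)\|\ge\ell^{-1}$.
\item If $\alpha(w_0)>0$, then $\|M(\tau,0)\|\ge\epsilon_0\ge\ell^{-1}$.
\item If $\alpha(w(0))>3$, then $\alpha(w_0)>2$, and so $\|M(\tau,0)\|\ge\epsilon_0\ell^b\ge\ell^{b-1}$.
\end{itemize}
The last case occurs on a part of $\mathcal G$ of probability at least $p/2$. By \eqref{crude}, the complement of $\mathcal G$ contributes at least $-\log\ell$ to the expectation. Altogether,
\[
\EE\log\|M(\tau,0)\|\ge(pb/2-2)\log\ell=(2C_1+1)\log\ell .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\sigma$ and $\mu$ as in Proposition \ref{block}, and put $a(t)=\EE\log\|M(t,0)\|$. By stationarity and Proposition \ref{glue},
\[
a(2t)\ge2a(t)-C_1\log(\ell+2t+1/t).
\]
Iterate this inequality along the times $t=2^k\tau$. For large $\ell$ we get
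\begin{equation}\label{lower}
\Lambda(\mu)\ge\frac1\tau\Big(a(\tau)-C_1\sum_{k\ge0}2^{-k-1}\log(2\ell+2^{k+1})\Big)\ge\frac{\log\ell}\tau=\frac\sigma b .
\end{equation}

We now return to the unit disc. The intensity of the noise becomes
\[
K=\nu^3\ell^2\sigma^2\|G_\ell\|^2_{L_{HS}},\qquad \|G_\ell\|^2_{L_{HS}}=\|g\|^2+O(1/\ell).
\]
This is a continuous function of $\ell$, comparable to $\nu^3\ell^2\log^2\ell$. So every large value of $K/\nu^3$ is attained. The rate $\sigma$ becomes $\nu\ell^2\sigma$, which is comparable to $K/(\nu^2\log(K/\nu^3))$. It remains to choose $c_*$ so small that $\mu_*\le\nu\ell^2\sigma\min\{c_1,1/b\}$.
\end{proof}

\section{Data assimilation below the threshold: the general case}\label{sec:gen}

An interpolant without symmetry mixes the angular wave numbers, so the previous argument does not apply to it. It does apply at $\mu=0$, and subharmonicity carries the instability from there to most other values of $\mu$.

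\begin{theorem}\label{general}
Let $G$ be the noise constructed for Theorem \ref{main}, and let $R_h$ be any interpolant. For $0<\bar\mu\le\min\{\mu_*,\nu/(c_0h^2)\}$,
\[
\big|\{\mu\in(0,\bar\mu]:\Lambda(\mu)\le0\}\big|\le C\Big(\frac{\bar\mu}{\mu_*}\Big)^c\,\bar\mu ,
\]
where $C,c>0$ are absolute constants.
\end{theorem}

\begin{proof}
We use the rescaled variables, in which $\mu_*$ is comparable to $\sigma$, and we allow complex $\mu$. The operator $\mathcal M_\mu(t,0)$ is an entire function of $\mu$. By \eqref{approx2} and $\bar\mu\le\mu_0$, the energy estimate gives
\[
\log\|\mathcal M_\mu(t,0)\|\le\int_0^t\|\nabla u\|_\infty\dd s+\Big(|\mu|+\frac{|\mu|^2}{2\bar\mu}\Big)t .
\]
Thus $\Lambda$ is the decreasing limit of the subharmonic functions $2^{-k}\EE\log\|\mathcal M_\mu(2^k,0)\|$, and is itself subharmonic. By Lemma \ref{apriori}, $\Lambda\le C_3\sigma$ for $|\mu|\le\sqrt{\sigma\bar\mu}$, with $C_3$ absolute. By \eqref{lower}, $\Lambda(0)\ge\sigma/b$.

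Put $\epsilon=\sqrt{\bar\mu/\sigma}$. We may assume that $\epsilon$ is small, since otherwise the assertion is trivial. The function
\[
v(\zeta)=C_3-\sigma^{-1}\Lambda(\sqrt{\sigma\bar\mu}\,\zeta)
\]
is nonnegative and superharmonic in the unit disc, and $v(0)\le C_3-1/b$. It suffices to bound the relative measure of
\[
S=\{\zeta\in[0,\epsilon]:v(\zeta)\ge v(0)+1/b\}.
\]

Let $\mathfrak m$ be the part of the Riesz measure of $v$ that lies in $\{|a|<\sqrt\epsilon\}$, and let $\mathfrak m_0$ be its mass. The Riesz decomposition gives $v=v_1+v_2$, where
\[
v_2(\zeta)=\int\log\Big|\frac{1-\bar a\zeta}{\zeta-a}\Big|\dd\mathfrak m(a),
\]
and $v_1$ is nonnegative and harmonic in $\{|\zeta|<\sqrt\epsilon\}$. From $v_2(0)\le C_3$ we get $\mathfrak m_0\le2C_3/\log(1/\epsilon)$.

Harnack's inequality gives $v_1\le v_1(0)+1/(2b)$ on $[0,\epsilon]$. Hence $v_2-v_2(0)\ge1/(2b)$ on $S$. If $\mathfrak m_0=0$, then $S$ is empty. Otherwise, for $\zeta\in[0,\epsilon]$, Jensen's inequality and $|a|\le|\zeta-a|+\epsilon$ give
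\[
\exp\Big(\frac{v_2(\zeta)-v_2(0)}{2\mathfrak m_0}\Big)\le\frac1{\mathfrak m_0}\int\Big(2+\frac{2\epsilon}{|\zeta-a|}\Big)^{1/2}\dd\mathfrak m(a).
\]
The mean of the right side over $[0,\epsilon]$ is bounded by an absolute constant. By Markov's inequality,
\[
|S|/\epsilon\le Ce^{-1/(4b\mathfrak m_0)}\le C\epsilon^c .\qedhere
\]
\end{proof}

\section{Failure of convergence for the nudging algorithm}\label{sec:nonlin}

\begin{theorem}\label{nonlinear}
Let $G$ be the noise constructed for Theorem \ref{main} and let $u$ be the solution \eqref{OU}. Let $R_h$ be an interpolant, and let $\mu\ge0$ satisfy $\Lambda(\mu)>0$.
\begin{itemize}
\item[(i)] For almost every $U_0$ with respect to any non-degenerate Gaussian measure on $V$,
\[
\limsup_{n\to\infty}\frac1n\log\|U(n)-u(n)\|\ge0\qquad\text{a.s.}
\]
In particular, there are deterministic data $u_0,U_0$ for which both conclusions of Theorem \ref{BFLZ} fail.
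\item[(ii)] There is a stationary sequence of strictly positive random variables $d_n$ such that, almost surely, for every $\eta>0$,
\[
\sup_{\|U_0-u(0)\|\le\eta}\|U(n)-u(n)\|\ge d_n\qquad\text{for all large }n .
\]
\end{itemize}
\end{theorem}

This is a standard cone argument, which we give in full. In this section constants may depend on all the parameters.

We use the backward uniqueness theorem of \cite{BT} in the following form. Let $\rho\in L^2(0,T;D(A))\cap H^1(0,T;H)$ satisfy $\|\rho'+\nu A\rho\|\le\beta(t)\|\rho\|_V$ with $\beta\in L^2(0,T)$. If $\rho(T)=0$, then $\rho\equiv0$.

It follows that the compact operators $\mathcal M_n=\mathcal M_\mu(n+1,n)$ are injective. They form a stationary ergodic sequence with $\EE\log^+\|\mathcal M_0\|<\infty$. We can therefore apply the multiplicative ergodic theorem and the usual construction of Lyapunov norms \cite{Rue,LL,LY}. With $\lambda=\Lambda(\mu)$, they give a number $\lambda'<\lambda$ and a stationary invariant splitting $H=E_n\oplus F_n$ with $0<\dim E_n<\infty$. For every small $\epsilon>0$ they also give stationary norms $|\cdot|_n$ and stationary variables $\kappa_n$ such that, for $x\in E_n$, $y\in F_n$ and $v\in H$,
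\begin{gather*}
|x+y|_n=\max\{|x|_n,|y|_n\},\qquad |\mathcal M_nx|_{n+1}\ge e^{\lambda-\epsilon}|x|_n,\qquad|\mathcal M_ny|_{n+1}\le e^{\lambda'}|y|_n,\\
\tfrac12\|v\|\le|v|_n\le\kappa_n\|v\|,\qquad e^{-\epsilon}\le\kappa_{n+1}/\kappa_n\le e^\epsilon .
\end{gather*}

\begin{proof}[Proof of Theorem \ref{nonlinear}]
Let $\Phi_n$ be the solution map of \eqref{error} from time $n$ to time $n+1$, and let $\mathcal X=L^\infty(n,n+1;H)\cap L^2(n,n+1;V)$. The energy estimate bounds solutions of \eqref{error} in $\mathcal X$ by their data. It does the same for the linear equation with a force in $L^2V^*$. In both cases the constant has the form
\[
\Gamma_n=C\exp\Big(C\int_n^{n+1}\|\nabla u\|_\infty\dd t\Big)\ge1 .
\]
Ladyzhenskaya's inequality gives $\|B(v,v')\|_{L^2V^*}\le C\|v\|_{\mathcal X}\|v'\|_{\mathcal X}$. After increasing $C$, we deduce that for $\|a\|,\|a'\|\le1/\Gamma_n$,
\[
\|\Phi_n(a)-\Phi_n(a')-\mathcal M_n(a-a')\|\le\Gamma_n\max\{\|a\|,\|a'\|\}\,\|a-a'\| .
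\]
Since $\log\Gamma_0$ is integrable, we can enlarge $\kappa_n$ so that $\kappa_n\ge\Gamma_n$.

Put $\varrho_n=\epsilon/(8\kappa_n^2)$. On the ball $\{|a|_n\le\varrho_n\}$, the map $\Phi_n-\mathcal M_n$ is $\epsilon$-Lipschitz from $|\cdot|_n$ to $|\cdot|_{n+1}$. Define the cones
\[
\mathcal C_n=\{x+y:\ x\in E_n,\ y\in F_n,\ |y|_n\le|x|_n\}.
\]
For small $\epsilon$, in particular $\epsilon<\lambda/8$, and for $a,a'$ in this ball, we obtain
\begin{equation}\label{cone}
a-a'\in\mathcal C_n\ \Longrightarrow\ \Phi_n(a)-\Phi_n(a')\in\mathcal C_{n+1},\quad|\Phi_n(a)-\Phi_n(a')|_{n+1}\ge e^{\lambda/2}|a-a'|_n .
\end{equation}

\emph{Proof of (i).} Fix a rate $\gamma>0$, a small $\epsilon<\gamma/3$, and a typical path of $u$. If $\|e(n)\|=O(e^{-\gamma n})$, then $U_0$ belongs to one of the sets
\[
\Sigma_k=\{U_0\in V:\ |e(n)|_n\le\varrho_n\text{ for all }n\ge k\},\qquad k\ge1.
\]
We show that each $\Sigma_k$ is null. Let $\Psi:V\to H$ be the $C^1$ map $U_0\mapsto e(k)$. By \eqref{cone}, and since $\varrho_n$ grows at most like $e^{2\epsilon n}$, two points of $\Psi(\Sigma_k)$ cannot differ by a nonzero element of $\mathcal C_k$.

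The derivative $D\Psi(U_0)$ has dense range. Indeed, it is the propagator of $\rho'+\nu A\rho+\mathcal D(t)\rho=0$, with $\mathcal D=L_U+\mu\Pi R_h$. Since $U\in L^2(0,k;D(A))$, the norm of $\mathcal D(t):V\to H$ is square integrable. If $\psi$ solves the time-reversed adjoint equation, backward uniqueness therefore applies to $A^{-1/2}\psi$. So the adjoint propagator is injective.

Choose $x\in E_k$ with $|x|_k=1$. The convex open set $\mathcal O=\{v:|v-x|_k<1/2\}$ lies in $\mathcal C_k\setminus\{0\}$. By the density just proved, every $U_0\in V$ has a ball around it on which $D\Psi(\cdot)v\in\mathcal O$ for some fixed Cameron--Martin vector $v$. Within this ball, every line parallel to $v$ meets $\Sigma_k$ in at most one point. Hence the part of $\Sigma_k$ in the ball has Gaussian measure zero. Countably many such balls cover $V$, so $\Sigma_k$ is null.

Letting $\gamma\to0$ along a sequence and using Fubini's theorem proves the first assertion. Since $u(0)$ is independent of the future increments of $W$, the assertion also holds for almost every fixed value $u_0$ of $u(0)$. For such data, exponential decay in mean square is impossible too. By the Borel--Cantelli lemma, it would imply almost sure exponential decay at integer times.

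\emph{Proof of (ii).} Take $e(0)=sx$, where $x\in E_0$, $\|x\|=1$ and $0\le s\le\eta$. The function
\[
f_n(s)=\max_{0\le k\le n}|e(k)|_k/\varrho_k
\]
is continuous, and $f_n(0)=0$. If $f_n(s)\le1$, then \eqref{cone} with $a'=0$ shows that $|e(k)|_k/\varrho_k$ grows by a factor at least $e^{\lambda/4}$ at each step up to time $n$. Hence $f_n(\eta)>1$ for all large $n$. For such $n$ there is $s$ with $f_n(s)=1$, and the maximum is then attained at $k=n$. This gives $\|e(n)\|\ge d_n:=\varrho_n/\kappa_n$.
\end{proof}

\appendix

\section{A priori estimates}\label{appA}

\subsection{Estimates in expected value}

\begin{lemma}\label{apriori}
Let $\ell$ be large. Let $v\in H_0\cap D(A^{3/2})$ have vorticity $w$, extended to $r>\ell$ by $w(r)=w(\ell)\big(\frac{1+\ell}{1+r}\big)^{1/3}$. Then
\begin{equation}\label{profile}
|w'(r)|\le C\nn v,\qquad|w(r)|\le C\nn v\,(1+r)^{-1/3},\qquad\|\nabla v\|_\infty\le C\nn v .
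\end{equation}
Moreover, uniformly in $\ell$, for $p\ge1$ and $0<\tau\le1$,
\[
\EE Z^p\le C_p,\qquad\EE\sup_{0\le t\le\tau}\nn{z(t)-z(0)}^2\le C\tau .
\]
\end{lemma}

\begin{proof}
For a function $f(r)e^{\ii j\theta}\in H^1$ with $j\ne0$ we have
\begin{equation}\label{sup}
\sup|f|^2\le\int\big(|f'|^2+|f|^2/r^2\big)r\dd r\le C\|\nabla(fe^{\ii j\theta})\|^2 .
\end{equation}
Applied to $Av=-w'e_\theta$, this gives the first bound in \eqref{profile}.

Normalize $\nn v=1$, so that $\int_0^\ell w^2r\dd r\le1$. If $|w(r)|=a$, then $|w|\ge a/2$ on an adjacent interval of length $d=\min\{ca,1\}$. Hence $a^2d\max\{r,d\}\le C$, which gives the second bound. The third follows from $|\nabla v|\le|w|+2|\Omega|$.

The eigenvalues of $A$ on $H_0$ are $(j_{1,k}/\ell)^2\ge(k/\ell)^2$, where $j_{1,k}$ are the zeros of the Bessel function $J_1$. So for $0\le j\le4$, the second term of $G_\ell$ contributes $O(1/\ell)$ to $\|A^{j/2}G_\ell\|_{L_{HS}}^2$. The first term contributes $O(1)$, because $g\in C_c^\infty$. By It\^o's isometry,
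\[
\EE\|A^{(j+1)/2}z(t)\|^2=\tfrac12\|A^{j/2}G_\ell\|_{L_{HS}}^2\le C,\qquad0\le j\le4 .
\]
The bound on the increments now follows from Doob's inequality and
\[
z(t)-z(0)=G_\ell(W(t)-W(0))-\int_0^tAz\dd s.
\]
It implies $\EE Z^2\le C$. The higher moments follow because all moments of a norm of a Gaussian vector are comparable.
\end{proof}

\subsection{Estimates for singular vectors}

\begin{lemma}\label{singular}
Suppose that $\|\cB\|\le\beta$ on $[0,T]$, and put $M=M(T,0)$. Then $M\ne0$. If $x,y$ are unit vectors with $Mx=\|M\|y$ and $M^*y=\|M\|x$, then
\[
\|x\|_V^2,\ \|y\|_V^2\le C+2\beta+T\beta^2 .
\]
\end{lemma}

\begin{proof}
For a solution with nonzero initial value in $V$, put $\hat\rho=\rho/\|\rho\|$ and $\mathsf q=\|\hat\rho\|_V^2$. Then
\[
\mathsf q'=-2\|(A-\mathsf q)\hat\rho\|^2-2\RE(\cB\hat\rho,(A-\mathsf q)\hat\rho)\le\frac{\beta^2}2,\qquad\Big|\frac{\rm d}{{\rm d}t}\log\|\rho\|+\mathsf q\Big|\le\beta .
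\]
In particular the solution never vanishes. Starting from the vector $f_\ell$ used in Proposition \ref{block}, we get
\[
\log\|M\|\ge-T\big(C+\beta+T\beta^2/2\big).
\]
Now start from $x$, which lies in $V$ by parabolic smoothing. Then $\mathsf q(T)=\|y\|_V^2$, so $\mathsf q\ge\|y\|_V^2-T\beta^2/2$ on $[0,T]$. Hence
\[
\log\|M\|\le-T\big(\|y\|_V^2-\beta-T\beta^2/2\big).
\]
Comparing the two bounds gives the estimate for $y$. The time-reversed adjoint equation has the same form, and gives the estimate for $x$.
\end{proof}

\section{Coupling two perturbations through the pressure}\label{appB}

\begin{lemma}\label{bracket}
Let $N\ge\ell$ be large. There is a list of at most $N^C$ pairs of real circular fields $g_j=\Omega_jx^\perp$, $j=1,2$, with the following properties.
\begin{itemize}
\item[(a)] $\Omega_j\in C_c^\infty(D_\ell\setminus\{0\})$, $\|\Omega_j\|_{C^8}\le1$, and $\|L_{g_j}\|\le1$ on $\cH_\ell$.
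\item[(b)] For all unit vectors $\rho,\psi\in\cH_\ell$ with $\|\rho\|_V,\|\psi\|_V\le N$, some pair in the list satisfies $|(L_{g_2}L_{g_1}\rho,\psi)|\ge N^{-C}$.
\end{itemize}
\end{lemma}

\begin{proof}
Rescaling the disc and normalizing the fields cost only powers of $N$. We may therefore take $\ell=1$ and replace the bounds in (a) by $N^C$.

\emph{Step 1: the stream functions.} Let $\phi$ and $\chi$ be the radial stream functions of $\rho$ and $\psi$. They vanish at $r=0$ and at $r=1$. The components $\rho_1\pm\ii\rho_2$ have angular wave numbers $m\pm1\ne0$, so \eqref{sup} gives $|\phi'|\le CN$. An integration by parts gives $1=\|\rho\|^2\le C\|\rho\|_V\sup|\phi|$. The same bounds hold for $\chi$.

Hence there are points $r_1,r_2$ on a fixed grid of mesh $N^{-3}$ with
\[
|\phi(r_1)|\ge c/N,\qquad|\chi(r_2)|\ge c/N .
\]
Both points are at distance at least $cN^{-2}$ from $0$ and from $1$. Put $a=0$ if $r_1\le r_2$, and $a=1$ otherwise. We will support $\Omega_1$ strictly between $r_1$ and the endpoint $a$, and $\Omega_2$ strictly between $r_2$ and the endpoint $1-a$. The two supports are then disjoint.

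\emph{Step 2: a product formula.} Let $\Delta_m=\partial_r^2+r^{-1}\partial_r-m^2r^{-2}$, and let $w_j$ be the vorticity of $g_j$. The stream function $\phi_1$ of $L_{g_1}\rho$ solves
\[
\Delta_m\phi_1=\ii m\big(\Omega_1\Delta_m\phi-w_1'\phi/r\big),\qquad\phi_1(1)=0 .
\]
With respect to $r\dd r$, the Green function of this problem is
\[
-\frac1{2m}k_0(r_<)k_1(r_>),\qquad k_0=r^m,\quad k_1=r^{-m}-r^m,
\]
where $r_<$ and $r_>$ are the smaller and the larger of its two arguments. Using $\Delta_mk_a=0$ and $w_1'=3\Omega_1'+r\Omega_1''$, an integration by parts gives
\[
\int_0^1\big(\Omega_1\Delta_m\phi-w_1'\phi/r\big)k_a\,r\dd r=2\int_0^1\Omega_1'f_1\dd r,\qquad f_1=(rk_a'-k_a)\phi .
\]
Therefore $\phi_1=-\ii k_{1-a}\int\Omega_1'f_1\dd r$ near the support of $\Omega_2$. In particular $\Delta_m\phi_1=0$ there. Applying $L_{g_2}$ and pairing with $\psi$, we find
\[
(L_{g_2}L_{g_1}\rho,\psi)=2\pi m\int_0^1\Omega_1'f_1\dd r\int_0^1w_2'f_2\dd r,\qquad f_2=k_{1-a}\bar\chi .
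\]
In the variable $y=r^2$ we have $w_2=2\partial_y(y\Omega_2)$, so
\begin{equation}\label{product}
(L_{g_2}L_{g_1}\rho,\psi)=4\pi m\int\partial_y\Omega_1\,f_1\dd y\int\partial_y^2(y\Omega_2)\,f_2\dd y .
\end{equation}

\emph{Step 3: choice of the fields.} Put $y_j=r_j^2$. Let $I_1$ be the interval between $y_1$ and $a$, and let $I_2$ be the interval between $y_2$ and $1-a$. We have
\[
rk_0'-k_0=(m-1)r^m,\qquad rk_1'-k_1=-(m+1)r^{-m}-(m-1)r^m .
\]
Since $m\ge2$, Step 1 shows that $|f_j(y_j)|\ge N^{-C}$, and that $f_j$ is $N^C$-Lipschitz in $y$ on $I_j$. If $d$ is the distance from $y$ to the endpoint of $I_j$ that belongs to $\{0,1\}$, it also shows that
\[
|f_1|\le N^Cd\ \text{ on }I_1,\qquad|f_2|\le N^Cd^{3/2}\ \text{ on }I_2 .
\]

Let $\zeta_j$ be a smooth cutoff, compactly supported in the interior of $I_j$. We take it equal to $1$ except within distance $\eta$ of the endpoints, equal to $0$ within distance $\eta/2$ of them, and with $k$-th derivative $O(\eta^{-k})$. Set
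\[
\Omega_1=\zeta_1,\qquad y\Omega_2=(y-y_2)\zeta_2 .
\]
Near $y_j$, the weight that multiplies $f_j$ in \eqref{product} has integral $\pm1$ and bounded $L^1$ norm. This part of the integral is $\pm f_j(y_j)+O(N^C\eta)$. Near the other endpoint the weight is $O(\eta^{-j})$, and that part is $O(N^C\eta^{1/2})$. The weight vanishes elsewhere.

Take for $\eta$ a sufficiently small negative power of $N$. Then both integrals in \eqref{product} have modulus at least $N^{-C}$, and $\|\Omega_j\|_{C^8}\le N^C$. The fields depend only on $N$ and on the grid points $r_1,r_2$, so there are at most $N^C$ pairs.
\end{proof}

\end{document}
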